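# An Exact Scaling Law for Reconstructing Data that Lie near a Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficiently wide random feature model reveals its training inputs, and the required width drops when the inputs lie in a low-dimensional subspace. Real data only lie near a subspace: their covariance has full rank and a decaying spectrum. We ask how accurately such data can be reconstructed at widths too small for exact recovery. We consider $n$ inputs in $\mathbb R^d$, each an arbitrary low-dimensional vector plus a Gaussian vector with polynomially decaying spectrum. For every width $p$ between a polynomial threshold independent of $d$ and $(1-\varepsilon)nd$, we determine the optimal error of each training input up to a factor $1\pm\varepsilon$. The errors form the diagonal of the solution of an $n\times n$ fixed-point equation. A polynomial-time algorithm attains them from $O(\log p)$ bits per weight, and no attack does better, even with exact weights and unlimited computation. For the spectrum $k^{-a}$, the optimal squared error is an explicit constant times $(n/p)^{a-1}$.

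## 1 Introduction

A reconstruction attack tries to recover training inputs from the parameters of a trained model. The theory of these attacks has concentrated on the model size at which full recovery becomes possible. For privacy, a blurred copy of an image can be as damaging as an exact one, so it also matters what smaller models reveal.

Haim et al. [1] reconstructed images by writing the trained parameters as a combination of model gradients at the training inputs. Loo et al. [2] proved that this relation determines the data at infinite width. For random feature (RF) models, Iurada et al. [3] identified $p\gg nd$ as the regime in which reconstruction succeeds. Tansley, Makhlouf, Massart and Cartis [4] proved a finite-width guarantee, and showed that $d$ can be replaced by $r$ in their bound when the data lie in a known $r$-dimensional subspace.

Other recent results also concern thresholds. Shen et al. [5] study identifiability for polynomial networks. For networks trained with weight decay towards a random reference, Tansley and Cartis [6] show that the output-weight equations determine the data once $p>n(d+2)$, and do so locally if and only if $p\ge n(d+1)$. Cairney-Leeming, Bombari and Mondelli [7] locate, up to constants, the privacy budget at which one input of a private linear model can be reconstructed, including for subspace data.

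The subspace assumption of [4] is motivated by data that lie *near* a low-dimensional set, but the guarantee requires exact containment. As soon as the data have a full-rank component, the available width requirements involve $d$ again. The images in [4, Figure 1], meanwhile, sharpen gradually as the width grows. This suggests the following question.

> *When the data only lie near a subspace, what is the smallest error with which each training input can be reconstructed at a given width?*

Our contributions are as follows:

- We determine this error, with its sharp constant, at widths up to $(1-\varepsilon)nd$ (Theorem 3.1). To our knowledge, neither an upper nor a lower bound of this kind was available for trained RF weights.
- The lower bound holds for noiseless real weights, where bounds based on counting bits give nothing. The upper bound is attained in polynomial time by reconstructing in a subspace and then making one correction outside it.
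- We show that the training inputs share a budget of $p$ measurements. On average, an input is revealed no better than by $p/n$ random linear measurements of it. For power-law spectra we obtain an explicit scaling law, and show that nearly orthogonal data attain this bound asymptotically.

Several ingredients have precedents. RF reconstruction amounts to learning a two-layer teacher network whose hidden units are the training inputs. Matrix fixed-point equations for the Bayes error of such teachers appear in [8], for a fixed number of units and isotropic priors, and [9] gives rates when the power law is on the teacher's output weights. For $n=1$, our equation and its power-law constant are the expressions of Dereziński et al. [10] for Gaussian sketches, and we use their leave-one-out identity; see also [11] for rows with unequal covariances. One half of our equation is the map behind Tyler's scatter estimator [12]. Tensor initialization followed by local refinement is a known strategy [13], and tensor methods were used for gradient inversion in [14]. The main new step is a change of variables that reduces the exact nonlinear problem to a linear one without losing the constant.

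The paper is organized as follows. Section 2 describes the model. Section 3 states the main theorem. Section 4.1 derives the scaling laws, and Section 4.2 gives the algorithm. The remaining proofs are in Appendix A.

## 2 Data reconstruction without an exact subspace

We use the RF model of [4], with inputs divided by $\sqrt d$. The matrix $V$ has independent rows $v_1,\dots,v_p\sim\mathcal N(0,I_d)$, and $b\sim\mathcal N(0,I_p)$. They are independent of each other and of the data. The feature matrix $\Phi\in\mathbb R^{n\times p}$ has entries $p^{-1/2}\phi(v_j^\top x_i+b_j)$. Gradient descent on the squared loss, started at zero, converges to $\theta^*=\Phi^+y$. When $\Phi$ has full row rank, this reads

$$
\sqrt p\,\theta^*_j=\sum_{i=1}^n\alpha_i\,\phi(v_j^\top x_i+b_j),\qquad \alpha=(\Phi\Phi^\top)^{-1}y. \tag{2.1}
$$

**Assumption 1.** The activation $\phi$ is the hyperbolic tangent or the logistic sigmoid.

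**Assumption 2.** The rows of $X$ are $x_i=\mu_i+\xi_i$. The labels $y$ and the vectors $\mu_i$ are deterministic, and $\mu_i$ is supported on the first $r\ge0$ coordinates with $\|\mu_i\|\le1$. The vectors $\xi_i$ are supported on the remaining coordinates, with independent entries $\xi_{ik}\sim\mathcal N(0,\lambda_k)$. For some $a>1$ and $N\ge2$,

$$
n,\ r,\ \|y\|_\infty\le N,\qquad \sum_{k>r}\lambda_k\le1,\qquad N^{-1}k^{-a}\le\lambda_k\le Nk^{-a}\quad(r<k\le d).
$$

This is the subspace model of [4] with a full-rank component added and the sphere constraint dropped. No separation of the $\mu_i$ is needed. By rotational invariance, the coordinates may refer to any known orthonormal basis.

An *attack* is a measurable, possibly randomized, map from $(V,b,\theta^*)$ to a list of at most $e^{\sqrt p}$ candidate inputs. It may depend on the $\mu_i$, the labels and the spectrum.

Let $K_\infty=\mathbb E_{V,b}[\Phi\Phi^\top]$, and let $\bar\alpha=K_\infty^+y$ be the infinite-width coefficients. The sensitivity of a fresh neuron $(v,b)$ to the training inputs is the random vector

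$$
s=\big(\bar\alpha_i\,\phi'(v^\top x_i+b)\big)_{i\le n}.
$$

We consider the following system for positive definite $n\times n$ matrices $E$ and $\Gamma$:

$$
E=\mathcal E(\Gamma):=\sum_{r<k\le d}\big(\lambda_k^{-1}I+\Gamma\big)^{-1},
\qquad
\Gamma=\mathcal G(E):=p\;\mathbb E_{v,b}\!\left[\frac{ss^\top}{s^\top Es}\right]. \tag{2.2}
$$

To interpret it, think of $E$ as the Gram matrix of the reconstruction errors. A weight then has unexplained variance $s^\top Es$. The matrix $\Gamma$ is the precision that the $p$ weights add to the prior precision $\lambda_k^{-1}I$ of the $k$th column of $X$.

## 3 Sharp guarantees for recovery in random features models

We first record a comparison principle for the map $\Psi=\mathcal E\circ\mathcal G$.

**Lemma 3.1.** *Let $\bar\alpha\neq0$. The map $\Psi$ is continuous and order-preserving on positive definite matrices, and has at most one fixed point there. If $E$ is a fixed point and $\Psi(E')\preceq E'$, then $E\preceq E'$.*

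*Proof.* Both $\mathcal E$ and $\mathcal G$ are continuous and reverse the order. For $t>1$ and $\Gamma'=\mathcal G(E')$,

$$
t\Psi(E')-\Psi(tE')=t\sum_k\Big[(\lambda_k^{-1}I+\Gamma')^{-1}-(t\lambda_k^{-1}I+\Gamma')^{-1}\Big]\succ0. \tag{3.1}
$$

Let $t$ be minimal with $E\preceq tE'$. If $t>1$, then $E=\Psi(E)\preceq\Psi(tE')\prec tE'$, contradicting minimality. Hence $E\preceq E'$, and uniqueness follows by symmetry. ∎

The guarantee of [4] assumes that the coefficients are bounded away from zero. We account for this condition through

$$
\delta:=\mathbb P\big[\min_i|\bar\alpha_i|<1/N\big].
$$

If the labels contain independent Gaussian noise of variance $\sigma_y^2$, then each $\bar\alpha_i$ has conditional standard deviation at least $\sigma_y/n$. The average of $\delta$ over the noise is then at most $n^2/(\sigma_yN)$.

**Theorem 3.1.** *For every $a>1$ and $\varepsilon\in(0,1/2]$ there is a constant $C=C(a,\varepsilon)$ with the following property. Let Assumptions 1 and 2 hold, fix any attack, and suppose that*

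$$
N^C\le p\le(1-\varepsilon)\,nd .
$$

*Then, with probability at least $1-\delta-\varepsilon$, the system (2.2) has a unique solution $(E,\Gamma)$, and both of the following hold.*

*(i) After reordering, the output of Algorithm 1 satisfies*
$$\|\hat x_i-x_i\|^2\le(1+\varepsilon)E_{ii}\qquad\text{for every } i.$$

*(ii) Every candidate $\hat x$ returned by the attack satisfies*
$$\|\hat x-x_i\|^2\ge(1-\varepsilon)E_{ii}\qquad\text{for every } i.$$

*Proof sketch.* We split each input into a head of slightly fewer than $p$ coordinates and a tail. The tail is small, so the weights are nearly linear in it. A leave-one-out argument shows that the linearized problem has error matrix approximately $E$.

Near-linearity alone does not prove (ii), because an attacker with exact weights can read the nonlinear remainder, however small it is. We construct a map of the tail that absorbs this remainder exactly, moves the data negligibly, and inflates probabilities by a controlled factor. In the linear problem, the probability of beating $E_{ii}$ is small enough to pay for this factor. For (i), we show that the algorithm finds the head accurately enough to solve the linearized problem. The complete proof is in Appendix A. ∎

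In particular, the optimal value of the error $\rho$ used in [3, 4], the mean distance under the best matching, is $(1\pm\varepsilon)\,n^{-1}\sum_i\sqrt{E_{ii}}$.

## 4 Data reconstruction for data with a decaying spectrum

### 4.1 Scaling laws for RF models

Let $\operatorname{df}(\gamma)=\sum_k\gamma\lambda_k/(1+\gamma\lambda_k)$. For $0<q<d-r$, define $\operatorname{err}(q)=q/\gamma$, where $\operatorname{df}(\gamma)=q$. This is the expression of [10] for the error left by $q$ Gaussian linear measurements of a single vector.

**Corollary 4.1.** *Let $(E,\Gamma)$ solve (2.2), and let $\chi\in(0,1]$ be the smallest eigenvalue of $n\,\mathbb E[ss^\top/\|s\|^2]$. The eigenvalues $\gamma_i$ of $\Gamma$ satisfy $\sum_i\operatorname{df}(\gamma_i)=p$, and*

$$
\operatorname{err}(p/n)\ \le\ \frac1n\sum_iE_{ii}\ \le\ \max_iE_{ii}\ \le\ \operatorname{err}(\chi p/n).
$$

*Proof.* The second equation of (2.2) gives $\operatorname{tr}(\Gamma E)=p$, and the first gives $\operatorname{tr}(\Gamma E)=\sum_i\operatorname{df}(\gamma_i)$.

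The quantity $-\operatorname{err}'(q)$ is the mean of the $\lambda_k$ under weights proportional to $\lambda_k/(1+\gamma\lambda_k)^2$. The logarithmic derivative of such a weight in $\gamma$ decreases with $\lambda_k$, so this mean is nonincreasing in $\gamma$. Thus $\operatorname{err}$ is convex. Since $\operatorname{tr}E=\sum_i\operatorname{err}(\operatorname{df}(\gamma_i))$, Jensen's inequality gives the lower bound.

For the upper bound, put $q=\chi p/n$ and $E'=\operatorname{err}(q)I$. Then $\mathcal G(E')\succeq(q/\operatorname{err}(q))I$, so $\Psi(E')\preceq E'$ and Lemma 3.1 applies. ∎

For an exact power law, the width separates from the geometry of the dataset.

**Corollary 4.2.** *Let $\lambda_k=\sigma^2k^{-a}$ and $N^C\le p\le d/C$, with $C=C(a,\varepsilon)$ large enough. Then (i) and (ii) of Theorem 3.1 hold with $E_{ii}$ replaced by*

$$
\sigma^2\left(\frac{\pi/a}{\sin(\pi/a)}\right)^{a}\left(\frac np\right)^{a-1}M_{ii}. \tag{4.1}
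$$

*Here $M$, which does not depend on $p$, is the unique positive definite solution of*

$$
M=\Big(n\,\mathbb E\big[ss^\top/s^\top Ms\big]\Big)^{-(a-1)/a}. \tag{4.2}
$$

*Proof.* The positive definite cone is complete in the Thompson metric $\log\min\{t:A\preceq tB,\ B\preceq tA\}$. By the Löwner–Heinz inequality, the right side of (4.2) is a contraction in this metric with ratio $1-1/a$. So $M$ exists and is unique.

As in Appendix A, it suffices to consider sequences with $N=p^{o(1)}$, now also with $d/p\to\infty$. For an eigenvalue $\gamma$ of $\Gamma$, put $k_\gamma=(\sigma^2\gamma)^{1/a}$. Lemma A.3 gives $k_\gamma\ge p^{1-o(1)}$, and $\operatorname{df}(\gamma)\le p$ gives $k_\gamma\le2p+r+1=o(d)$. Comparison with an integral yields

$$
\sum_{r<k\le d}\frac1{k^a/\sigma^2+\gamma}=(1+o(1))\frac{k_\gamma}\gamma\int_0^\infty\frac{dt}{1+t^a}=(1+o(1))\frac{k_\gamma}{\gamma}\,\frac{\pi/a}{\sin(\pi/a)}.
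$$

Let $e_0$ be the factor multiplying $M_{ii}$ in (4.1). Substituting in (2.2) shows that $E/e_0$ solves (4.2) up to $o(1)$ in the Thompson metric. By contraction, it is within $o(1)$ of $M$. ∎

**Corollary 4.3.** *For orthonormal inputs with labels $\pm1$ summing to zero, the solution of (4.2) satisfies $M_{ii}\to1$ as $n\to\infty$.*

*Proof.* Here $K_\infty$ is a combination of $I$ and $\mathbf 1\mathbf 1^\top$, so $\bar\alpha$ is a multiple of $y$. After conjugation by $\operatorname{diag}(y)$, we may take $s_i=\phi'(G_i+b)$ with independent standard Gaussians $G_i$. By symmetry and uniqueness, $M=m_0\Pi+m_1(I-\Pi)$, where $\Pi=\mathbf 1\mathbf 1^\top/n$. With $u=\mathbb E[m_0\|\Pi s\|^2/s^\top Ms]$, equation (4.2) becomes

$$
m_0=(nu)^{1-a},\qquad m_1=\big(n(1-u)/(n-1)\big)^{1-a}.
$$

By the law of large numbers given $b$, the ratio $\|\Pi s\|^2/\|s\|^2$ converges to a random variable in $(0,1)$. Hence, along any subsequence, $u\to0$ if and only if $m_0/m_1\to0$. If $u$ stayed bounded away from zero along a subsequence, the display would give $m_0/m_1\to0$, a contradiction. So $u\to0$, $m_1\to1$ and $m_0\to0$. ∎

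The contraction also shows that $M$ depends continuously on $X$. Therefore (4.1) holds with $M_{ii}$ close to $1$ when the $\mu_i$ are orthonormal, the labels are balanced, $n$ is large, and $\sigma$ is small enough in terms of $n$. For $a=2$, the optimal squared error is then asymptotically $\frac{\pi^2}{4}\sigma^2n/p$. This is the error one would get by publishing the leading $4p/(\pi^2n)$ coordinates of every training input.

### 4.2 An optimal reconstruction algorithm

The algorithm receives $V,b,\theta^*,n,r,a$ and the spectrum. It uses neither the labels nor the $\mu_i$. Set

$$
\omega=\frac{\min(1,a-1)}{20a},\qquad h=\lfloor p^{1-\omega}\rfloor,\qquad m=\lfloor p^{1-\omega/(2a)}\rfloor,\qquad\kappa=p^{a\omega},\qquad t_0=\lceil\log_2(3a)\rceil .
$$

We treat the bias as coordinate $0$ and write $w_j=(b_j,v_j)$. The third Hermite tensor is

$$\operatorname{He}_3(w)_{ijk}=w_iw_jw_k-w_i\delta_{jk}-w_j\delta_{ik}-w_k\delta_{ij}.$$

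At the current estimate $\hat X$, write $\hat\phi_{ij}=\phi(v_j^\top\hat x_i+b_j)$, and define $\hat\phi'_{ij}$ likewise.

**Algorithm 1** (Reconstruction of data near a subspace).

1. Round $\sqrt p\,\theta^*$ to multiples of $p^{-a}$, obtaining $\tilde\vartheta$. Reserve disjoint batches $J_0,\dots,J_{t_0}$ of $m$ neurons each. Let $J$ contain the remaining neurons.

2. *Initialization.* For $0\le k\le\sqrt p$, form the $n\times n$ matrices
$$(\hat T_k)_{ii'}=\frac1m\sum_{j\in J_0}\tilde\vartheta_j\operatorname{He}_3(w_j)_{r+i,\,r+i',\,k}.$$
Let $\hat\Pi_1,\dots,\hat\Pi_n$ be the spectral projectors of $\hat T_{r+1}\hat T_0^{-1}$. Set $\hat x_{ik}=\operatorname{tr}(\hat\Pi_i\hat T_k\hat T_0^{-1})$ for $1\le k\le\sqrt p$, and set the other coordinates to zero.

3. *Reconstruction in a subspace.* For $t=1,\dots,t_0$, minimize
$$\sum_{j\in J_t}\Big(\tilde\vartheta_j-\sum_i\big[\hat\alpha_i\hat\phi_{ij}+\hat\phi'_{ij}\,v_j^\top\Delta_i\big]\Big)^2$$
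over $\hat\alpha\in\mathbb R^n$ and vectors $\Delta_i$ supported on the first $h$ coordinates. Then update $\hat x_i\leftarrow\hat x_i+\Delta_i/\hat\alpha_i$.

4. *Correction outside the subspace.* Let $\tilde\lambda_k=\kappa^2p^{-a}$ for $0\le k\le h$, and $\tilde\lambda_k=\lambda_k$ for $k>h$. Minimize $\|\beta\|^2/\tilde\lambda_0+\sum_{i,k}\Delta_{ik}^2/\tilde\lambda_k$ over $\beta\in\mathbb R^n$ and $\Delta\in\mathbb R^{n\times d}$, subject to
$$\sum_i\big[(\hat\alpha_i+\beta_i)\hat\phi_{ij}+\hat\alpha_i\hat\phi'_{ij}\,v_j^\top\Delta_i\big]=\tilde\vartheta_j\qquad(j\in J).$$
Return $\hat X+\Delta$.

The cost is one $n\times n$ eigendecomposition and a bounded number of least-squares problems of polynomial size. Step 3 is a Gauss–Newton method for the subspace reconstruction loss of [4]. Step 4 produces the optimal constant.

**Conclusion.** For data near a subspace, keeping the width below $nd$ does not prevent reconstruction. The error decreases with the width according to (2.2), and optimal reconstruction is computationally easy. Our result is limited to RF models with sigmoidal activations and a Gaussian full-rank component of known covariance. It also requires $p\ge N^C$, and we have not computed $C$. Whether the same law holds at widths nearly linear in $n$, or for networks that learn features, remains open.

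## References

[1] N. Haim, G. Vardi, G. Yehudai, O. Shamir, M. Irani. Reconstructing training data from trained neural networks. NeurIPS, 2022.

[2] N. Loo, R. Hasani, M. Lechner, A. Amini, D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. ICLR, 2024.

[3] L. Iurada, S. Bombari, T. Tommasi, M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214.

[4] E. Tansley, R. Makhlouf, E. Massart, C. Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519.

[5] Y. Shen, Z. Wang, J. Qian, Q. Lei. Data reconstruction: identifiability and optimization with sample splitting. arXiv:2602.08723.

[6] E. Tansley, C. Cartis. The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583.

[7] M. Cairney-Leeming, S. Bombari, M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344.

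[8] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborová. The committee machine: computational to statistical gaps in learning a two-layers neural network. NeurIPS, 2018.

[9] L. Defilippis, F. Krzakala, B. Loureiro, A. Maillard. Optimal scaling laws in learning hierarchical multi-index models. arXiv:2602.05846.

[10] M. Dereziński, F. Liang, Z. Liao, M. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.

[11] S. Wagner, R. Couillet, M. Debbah, D. Slock. Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. IEEE Trans. Inf. Theory, 2012.

[12] D. Tyler. A distribution-free M-estimator of multivariate scatter. Ann. Statist., 1987.

[13] K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML, 2017.

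[14] Z. Wang, J. Lee, Q. Lei. Reconstructing training data from model gradient, provably. AISTATS, 2023.

[15] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[16] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[17] T. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. AMS, 1955.

[18] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.

[19] M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. Comm. Pure Appl. Math., 2009.

## A Proof of theoretical results

We use the following standard inequalities.

- **Matrix Chernoff [15].** Suppose independent positive semidefinite $k\times k$ matrices have norm at most $R$, and their sum has mean $\succeq uI$. Then the sum is $\succeq uI/2$ with probability at least $1-ke^{-u/(8R)}$.
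- **Hanson–Wright [16].** For a standard Gaussian vector $G$,
$$\mathbb P\big[|G^\top AG-\operatorname{tr}A|>t\big]\le2\exp\big(-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\big).$$
- **Gaussian lower tail [17, 18].** For $\xi\sim\mathcal N(0,\Sigma)$, any fixed $x$ and $t>0$,
$$\mathbb P\big[\|\xi-x\|^2\le\operatorname{tr}\Sigma-t\big]\le\exp\big(-t^2/(4\|\Sigma\|_F^2)\big).$$

### A.1 Conventions and preliminary bounds

Fix $a$ and $\varepsilon$, and let $\mathcal A=\{\min_i|\bar\alpha_i|\ge1/N\}$. If no constant $C$ works, there is a sequence of counterexamples with $\log N/\log p\to0$. It therefore suffices to consider sequences with $p\to\infty$ and $N=p^{o(1)}$, and to prove each conclusion *with high probability* (w.h.p.). By this we mean that the probability that $\mathcal A$ holds and the conclusion fails tends to zero.

We write $A\lesssim B$ if, for every fixed $c>0$, w.h.p. $A\le p^cB$, simultaneously for all quantified indices and vectors. For symmetric matrices this refers to the semidefinite order. We write $A\approx B$ if both directions hold, and $\tilde O(B)$ for a term of norm $\lesssim B$. Powers of $n,r,N$ and $\log p$ are thus absorbed, and $c$ denotes a positive constant that may change.

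When we condition on a $\sigma$-field, we restrict to the event on which the bounds already proved for its measurable quantities hold. We never condition on $\mathcal A$.

Since $d\ge p/n$, we have $r+n<h<m<d$ for large $p$. Call the first $h$ coordinates the *head* and the others the *tail*. Let $X^\circ$ be $X$ with its tail set to zero, and let $\Lambda=\operatorname{diag}(\lambda_k)_{k>h}$. The tail of $X$ is $g\Lambda^{1/2}$, where $g$ is a standard Gaussian $n\times(d-h)$ matrix.

Let $U$ have rows $u_j=\Lambda^{1/2}(v_{jk})_{k>h}$. The preactivations of $X$ are those of $X^\circ$ plus $gU^\top$. Let $\mathcal F$ be generated by $X^\circ$, $b$ and the heads of the $v_j$. Then $\mathcal F$, $U$ and $g$ are independent.

The scale of the optimal error is $\tau:=p^{(1-a)/2}$. Our choice of $\omega$ gives $\kappa^{10}\le\min(\sqrt p,1/\tau)$. Gaussian tail bounds and Chevet's inequality $\mathbb E\|U\|\le\sqrt{\operatorname{tr}\Lambda}+\sqrt{p\|\Lambda\|}$ give

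$$
p\|\Lambda\|+\operatorname{tr}\Lambda+\|U\|^2\lesssim\kappa\tau^2,\qquad
\|\Lambda\|_F\lesssim\frac{\kappa\tau^2}{\sqrt p},\qquad
\|X-X^\circ\|_F+\|gU^\top\|_{\max}\lesssim\sqrt\kappa\,\tau. \tag{A.1}
$$

Both activations are bounded, have bounded derivatives of every order, and satisfy

$$
\phi'(t)\ge\tfrac1{10}e^{-2|t|},\qquad-\operatorname{sign}(t)\,\phi''(t)\ge\tfrac1{10}\min(1,|t|)\,e^{-2|t|}. \tag{A.2}
$$

W.h.p., $\max_i\|(1,x_i)\|\le R_0:=3+\sqrt{2\log(n\log p)}$. Given such an $X$, each preactivation of $X$ or $X^\circ$ exceeds $R_1:=2R_0\sqrt{\log p}=o(\log p)$ in absolute value with probability at most $2p^{-2}$. Hence

$$D_{ij}:=\phi'(v_j^\top x_i^\circ+b_j)\approx1.$$

Let $B$ be the $n\times n$ matrix whose $i$th column is $(x_{ik})_{r<k\le r+n}$. It is a standard Gaussian matrix with rows rescaled by factors $p^{o(1)}$, so $\|B\|+\|B^{-1}\|\lesssim1$.

Finally, for a standard Gaussian $G$, put $\psi(t)=\mathbb E\phi'''(tG)=t^{-1}\mathbb E[G\phi''(tG)]$. The derivative of $\psi$ is bounded, and (A.2) gives $|\psi(t)|\ge ct^{-3}$ for $t\ge1$. For a standard Gaussian vector $w$, integration by parts gives

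$$
\mathbb E\big[\phi(w^\top\tilde x)\operatorname{He}_3(w)\big]=\psi(\|\tilde x\|)\,\tilde x^{\otimes3}. \tag{A.3}
$$

**Lemma A.1.** *For $\beta\in\mathbb R^n$, $\Delta\in\mathbb R^{n\times d}$ and $w=(b,v)$, let*

$$f(w)=\sum_i\big[\beta_i\phi(v^\top x_i^\circ+b)+\phi'(v^\top x_i^\circ+b)\,v^\top\Delta_i\big].$$

*(a) We have $\mathbb E_wf^2\gtrsim\|\beta\|^2+\|\Delta\|_F^2$.*

*(b) Let $I$ be a fixed set of neurons. Suppose that $|I|\ge m$ and $l=h$, or that $|I|\ge p/2$ and $l=m$. Then, for all $\beta$ and all $\Delta$ supported on the first $l$ coordinates,*
$$\sum_{j\in I}f(w_j)^2\gtrsim|I|\,(\|\beta\|^2+\|\Delta\|_F^2).$$

*Proof.* Put $\tilde x_i=(1,x_i^\circ)$ and $\tilde\Delta_i=(0,\Delta_i)$. By (A.3),

$$
\mathbb E[f\operatorname{He}_3]=\frac{d}{dt}\Big|_{t=0}\sum_i(1+t\beta_i)\,\psi(\|\tilde x_i+t\tilde\Delta_i\|)\,(\tilde x_i+t\tilde\Delta_i)^{\otimes3}.
$$

By Bessel's inequality, this tensor has Frobenius norm at most $\sqrt6\,\|f\|_{L^2}$. The $i$th row of $B^{-1}$, padded with zeros, has norm $\lesssim1$ and inner product $\delta_{ii'}$ with $\tilde x_{i'}$. Contracting the tensor twice with it gives

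$$
\psi(\|\tilde x_i\|)\big[(\beta_i+\rho_i)\tilde x_i+\tilde\Delta_i\big],\qquad|\rho_i|\lesssim\|\Delta_i\|.
$$

The bracket therefore has norm $\lesssim\|f\|_{L^2}$. Its coordinate $0$ is $\beta_i+\rho_i$. This bounds $|\beta_i+\rho_i|$, then $\|\Delta_i\|$, and then $|\beta_i|$, which proves (a).

For (b), condition on $X$ and discard the neurons with $\sum_{k\le l}v_{jk}^2>2l$. This changes the second-moment matrix of the features by at most $e^{-cl}$. The remaining feature vectors have squared norm $\lesssim l$, and $|I|/l\ge p^c$. Matrix Chernoff and (a) give the claim. ∎

Let $\alpha^\circ$ and $\vartheta^\circ$ be the values of $\alpha$ and $\sqrt p\,\theta^*$ for the dataset $(X^\circ,y)$. By Lemma A.1(a), the infinite-width kernel matrix of $X^\circ$ is $\approx I$. Passing to finite width changes a kernel matrix by $\tilde O(p^{-1/2})$, and passing from $X^\circ$ to $X$ changes it by $\tilde O(\sqrt\kappa\tau)$. Consequently,

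$$
\|\alpha-\alpha^\circ\|\lesssim\sqrt\kappa\,\tau,\qquad\|\bar\alpha-\alpha^\circ\|\lesssim p^{-c},\qquad|\alpha_i^\circ|\approx1,\qquad\|\vartheta^\circ\|\approx\sqrt p. \tag{A.4}
$$

Define the $\mathcal F$-measurable vectors $s_j=(\alpha_i^\circ D_{ij})_{i\le n}$ and the linear map

$$Z:\mathbb R^{n\times(d-h)}\to\mathbb R^p,\qquad(Zg)_j=s_j^\top g\,u_j.$$

We write $\circ$ for the entrywise product. For a map with fewer rows than columns, $\sigma_{\min}$ is the smallest singular value of its transpose.

### A.2 The linearized problem

The next lemma is where we use the margin $\varepsilon$ below $nd$. Its division into two cases follows the method of [19].

**Lemma A.2.** *Let $\mathcal W=\{D\circ(\alpha^\circ t^\top+\beta\vartheta^{\circ\top}):t\in\mathbb R^p,\ \beta\in\mathbb R^n\}$. Then*

$$\|HU\|_F\gtrsim\tau\|H\|_F\qquad\text{for all }H\in\mathcal W.$$

*In particular, $\sigma_{\min}(Z)\gtrsim\tau$. Moreover, $\sum_{j\in I}s_js_j^\top\gtrsim pI_n$ whenever $|I|\ge p/2$.*

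*Proof.* Fix $c\in(0,1)$ and put $\zeta=p^{-c}$.

*Anti-concentration.* We claim that, w.h.p., for every unit vector $e\in\mathbb R^n$, the set $I_e=\{j:|e^\top s_j|\le\zeta\}$ has at most $p^{1-c/4}$ elements.

By (A.4), it suffices to count the columns $D_j$ lying in a slab $\{x:|e^\top x|\le\zeta p^{o(1)}\}$, uniformly in $e$. Given $X$, these columns are independent and identically distributed. Choose $i$ with $|e_i|\ge n^{-1/2}$. Given the other preactivations of a neuron, the $i$th is Gaussian with standard deviation at least $\sigma_{\min}(B)\gtrsim1$.

By (A.2), the points of $[-R_1,R_1]$ that $\phi'$ maps into a given interval of length $\zeta'\le1$ have measure $O(e^{2R_1}\sqrt{\zeta'})$. Each slab therefore has probability $\lesssim\sqrt\zeta$. Slabs have VC dimension $O(n)$, so their empirical frequencies are uniformly within $\tilde O(p^{-1/2})$ of their probabilities. This proves the claim. Since $c$ is arbitrary, it also proves the last assertion of the lemma.

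*Reduction to a Gaussian matrix.* Keep only the $l$ columns of $U$ with $h<k\le\min(d,2p)$. Since $nh=o(p)$ and $p\le(1-\varepsilon)nd$, we have $nl\ge(1+\varepsilon)p$ for large $p$. On these columns, $\lambda_k\gtrsim\tau^2/p$. It thus suffices to show that $\|HG\|_F\gtrsim\sqrt p$ whenever $H\in\mathcal W$ and $\|H\|_F=1$, where $G$ is a standard Gaussian $p\times l$ matrix independent of $\mathcal F$. Condition on $\mathcal F$, and note that $\|G\|\le3\sqrt p$ w.h.p.

*Case 1: $\sigma_{\min}(H)\le\zeta^2$.* Take a $\zeta^2$-net of the unit sphere of $\mathbb R^n$ with at most $(3/\zeta^2)^n$ points. Some $e$ in the net has $\|e^\top H\|\le2\zeta^2$. For each $j\notin I_e$, subtract $(e^\top H_j/e^\top s_j)s_j$ from the column $H_j$. This moves $H$ by $\tilde O(\zeta)$ into the subspace

$$\mathcal W_e=\{H'\in\mathcal W:e^\top H'_j=0\text{ for all }j\notin I_e\}.$$

In this subspace $\beta$ determines $t_j$ for $j\notin I_e$, so $\dim\mathcal W_e\le n+|I_e|=o(l)$.

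For a fixed $H'$ of unit norm, Hanson–Wright gives $|\|H'G\|_F^2-l|\le l/4$ except with probability $2e^{-c'l}$, for an absolute constant $c'>0$. Take a $1/4$-net of the unit sphere of each $\mathcal W_e$. These nets have $e^{o(l)}$ points in total, so w.h.p. $\|H'G\|_F^2\ge\frac l2\|H'\|_F^2$ on all the subspaces $\mathcal W_e$. As $l\ge p/n$,

$$\|HG\|_F\ge\sqrt l/2-\tilde O(\zeta\sqrt p)\gtrsim\sqrt p.$$

*Case 2: $\sigma_{\min}(H)>\zeta^2$.* Now $HG$ has density at most $(2\pi\zeta^4)^{-nl/2}$. With $\eta=\zeta^{8/\varepsilon}$, the volume of a ball gives

$$\mathbb P\big[\|HG\|_F\le4\eta\sqrt p\big]\le(7\eta/\zeta^2)^{nl}.$$

The set of such $H$ contains an $\eta$-net of itself with at most $(3/\eta)^{p+n}$ points. Since $nl\ge(1+\varepsilon)p$, the union bound over this net is at most $e^{O(p)}\zeta^{4p}\to0$. Hence w.h.p. $\|HG\|_F\ge\eta\sqrt p=p^{-8c/\varepsilon}\sqrt p$ for all such $H$.

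As $c$ is arbitrary, the two cases prove the main assertion. Finally, $Z^\top t=(D\circ\alpha^\circ t^\top)U$, which gives $\sigma_{\min}(Z)\gtrsim\tau$. ∎

Identify $\mathbb R^{n\times(d-h)}$ with $\mathbb R^n\otimes\mathbb R^{d-h}$. For an orthogonal projection $P$ on this space, define

$$\mathcal R(P)_{ii'}=\operatorname{tr}\big[(e_ie_{i'}^\top\otimes\Lambda)P\big].$$

For fixed $P$, row $i$ of $(Pg)\Lambda^{1/2}$ is a centered Gaussian vector. Its covariance is $\preceq\Lambda$ and has trace $\mathcal R(P)_{ii}$.

**Lemma A.3.** *Let $I$ be a fixed set containing all but $O(m)$ neurons, and let $P$ project onto the common kernel of the rows of $Z$ indexed by $I$. W.h.p., (2.2) has a unique solution. It satisfies $E\approx\tau^2I_n$ and $\Gamma\approx p^aI_n$. For every fixed $t>1$, w.h.p.*

$$t^{-1}E\preceq\mathcal R(P)\preceq tE.$$

*Proof. Step 1: leaving one row out.* Given $\mathcal F$, the rows $z_j=s_j\otimes u_j$ are independent centered Gaussian vectors with covariances $\Sigma_j=s_js_j^\top\otimes\Lambda$. Let $P_j$ be the projection obtained by omitting row $j$. Then $P_j-P$ is a projection of rank at most one.

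Put $\bar E=\mathbb E[\mathcal R(P)\mid\mathcal F]$ and $\nu=\kappa\tau^2/\sqrt p$. Resampling a row changes each entry of $\mathcal R(P)$ by at most $2\|\Lambda\|$. The Efron–Stein inequality therefore gives $\mathcal R(P)=\bar E+\tilde O(\nu)$.

For an $\mathcal F$-measurable matrix $A$, Hanson–Wright and the rank-one bound give, for all $j\in I$,

$$z_j^\top AP_jz_j=\operatorname{tr}(\Sigma_jAP)+\tilde O(\nu\|A\|).$$

In particular, $z_j^\top P_jz_j=t_j+\tilde O(\nu)$, where $t_j=s_j^\top\bar Es_j$. The left side is the squared distance from $z_j$ to the span of the other rows, so it is at least $\sigma_{\min}(Z)^2$. Thus $t_j\gtrsim\tau^2$ by Lemma A.2.

The vectors $P_jz_j/(z_j^\top P_jz_j)$ form the basis of the row space dual to the $z_j$. Hence

$$\operatorname{Id}-P=\sum_{j\in I}\frac{P_jz_jz_j^\top}{z_j^\top P_jz_j}.$$

Take the trace against $A$, and use $|\operatorname{tr}(\Sigma_jAP)|\lesssim\kappa\tau^2\|A\|$. With $\bar\Gamma=\sum_{j\in I}s_js_j^\top/t_j$, we obtain

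$$\operatorname{tr}A=\operatorname{tr}\big[(\operatorname{Id}+\bar\Gamma\otimes\Lambda)AP\big]+\tilde O(\kappa^2\sqrt p\,\|A\|).$$

Choose $A=(\operatorname{Id}+\bar\Gamma\otimes\Lambda)^{-1}(e_ie_{i'}^\top\otimes\Lambda)$. These $n^2$ matrices are $\mathcal F$-measurable and have norm at most $\|\Lambda\|$. The result is

$$
\bar E=\sum_{k>h}(\lambda_k^{-1}I_n+\bar\Gamma)^{-1}+\tilde O(\kappa^3\tau^2/\sqrt p). \tag{A.5}
$$

*Step 2: orders of magnitude.* From $t_j\gtrsim\tau^2$ we get $\bar\Gamma\lesssim p^aI_n$. Put $d'=\min(d,2p)$. The $p^{1-o(1)}$ indices $k\in(d'/2,d']$ have $\lambda_k\approx p^{-a}$, so the sum in (A.5) is $\gtrsim\tau^2I_n$. The error in (A.5) is therefore a relative error $O(p^{-c})$, and $\bar E\gtrsim\tau^2I_n$.

Let $\gamma=\lambda_{\min}(\bar\Gamma)$. The last assertion of Lemma A.2 gives $\gamma\gtrsim p/\|\bar E\|$. Bounding the sum in (A.5) by an integral gives $\|\bar E\|\lesssim\gamma^{1/a-1}$. Together these imply $\gamma\gtrsim p^a$. Thus

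$$\bar\Gamma\approx p^aI_n,\qquad\bar E\approx\tau^2I_n.$$

The terms with $r<k\le h$ contribute at most $h/\gamma\lesssim p^{-\omega}\tau^2$ to $\mathcal E(\bar\Gamma)$. Hence $\bar E=\mathcal E(\bar\Gamma)+\tilde O(p^{-c}\tau^2)$.

*Step 3: passing to the expectation.* Given $X$, the vectors $\bar s_j=(\bar\alpha_i\phi'(v_j^\top x_i+b_j))_i$ are independent copies of $s$. By (A.1) and (A.4), $\max_j\|\bar s_j-s_j\|\lesssim p^{-c}$, while $\|s_j\|\approx1$.

Consider matrices $E'$ with eigenvalues in $[p^{-o(1)},p^{o(1)}]$. The function $ss^\top/s^\top E's$ is bounded by $p^{o(1)}$, and is $p^{o(1)}$-Lipschitz in $E'$ and in $s/\|s\|$. Apply Hoeffding's inequality on a $1/p$-net of such matrices, which has $p^{O(n^2)}$ points. It shows that the average over the $\bar s_j$ is uniformly within $\tilde O(p^{-1/2})$ of the expectation.

Take $E'=\bar E/\tau^2$, replace $\bar s_j$ by $s_j$, and drop the $O(m)$ neurons outside $I$. This gives $\bar\Gamma=\mathcal G(\bar E)+\tilde O(p^{a-c})$. The map $\mathcal E$ is order-reversing and satisfies $\mathcal E(t\Gamma')\succeq t^{-1}\mathcal E(\Gamma')$ for $t\ge1$, so it does not increase relative errors. We conclude that

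$$\Psi(\bar E)=\bar E+\tilde O(p^{-c}\tau^2). \tag{A.6}$$

*Step 4: an exact fixed point.* Fix $t>1$, and apply (3.1) at $E'=\bar E$ and at $E'=\bar E/t$. In both cases the terms with $k\in(d'/2,d']$ contribute $\gtrsim\tau^2I_n$, which dominates the error in (A.6). Therefore

$$\Psi(t\bar E)\preceq t\bar E,\qquad\Psi(\bar E/t)\succeq\bar E/t.$$

The iterates of $\Psi$ started at $t\bar E$ decrease and stay above $\bar E/t$. They converge to a fixed point between these two matrices, which is unique by Lemma 3.1. Since $t>1$ is arbitrary and $\mathcal R(P)=\bar E+\tilde O(\nu)$, the lemma follows. ∎

### A.3 Proof of Theorem 3.1(ii)

Condition on $\mathcal F$, $U$ and the randomness of the attack. The rescaled weights $\vartheta(g)=\sqrt p\,\theta^*$ are then a function of the standard Gaussian matrix $g$.

*Step 1: the derivative of training.* Write $F=\sqrt p\,\Phi$ and $\Pi=F^+F$. Differentiating $\vartheta=F^\top\alpha$ with $\alpha=p(FF^\top)^{-1}y$ gives

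$$
\dot\vartheta=(I-\Pi)\dot F^\top\alpha-F^+\dot F\vartheta,\qquad\dot F_{ij}=\phi'(v_j^\top x_i+b_j)\,(\dot gU^\top)_{ij}. \tag{A.7}
$$

Let $L$ be this derivative at $g=0$, and evaluate $F$ and $\Pi$ there for the rest of this step. The singular values of $F$ are $\approx\sqrt p$. For $t\in\mathbb R^p$ and $t_\perp=(I-\Pi)t$,

$$L^\top t=\Big[D\circ\big(\alpha^\circ t_\perp^\top-(F^{+\top}t)\,\vartheta^{\circ\top}\big)\Big]U.$$

Since $t_\perp\perp\vartheta^\circ$, the matrix in round brackets has squared Frobenius norm

$$\|\alpha^\circ\|^2\|t_\perp\|^2+\|F^{+\top}t\|^2\|\vartheta^\circ\|^2\gtrsim\|t\|^2.$$

Lemma A.2 gives $\sigma_{\min}(L)\gtrsim\tau$.

Let $P_L$ project onto $\ker L$. We have $(I-\Pi)L=(I-\Pi)Z$, and the kernel of this map contains both $\ker L$ and $\ker Z$ with codimension at most $n$. So $P_L$ differs from the projection onto $\ker Z$ by at most $2n$ in trace norm. This changes the entries of $\mathcal R$ by at most $2n\|\Lambda\|$. By Lemma A.3, uniformly in $i$,

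$$e_i^L:=\mathcal R(P_L)_{ii}=(1+o(1))E_{ii}\approx\tau^2.$$

The numbers $e_i^L$ do not depend on $g$.

*Step 2: absorbing the nonlinearity.* Consider the convex set

$$\mathcal C=\big\{g:\|gU^\top\|_{\max}\le\kappa\tau,\ \|g-P_Lg\|_F\le2\sqrt p\big\}.$$

It contains $0$, and it contains the true $g$ w.h.p. On $\mathcal C$, each preactivation is within $\kappa\tau$ of its value at $0$. Hence $\alpha$, $\Pi$, $\sqrt pF^+$, $\vartheta/\sqrt p$ and the values of $\phi'$ are all $\tilde O(1)$, and each is within $\tilde O(\kappa\tau)$ of its value at $0$. By (A.7), uniformly on $\mathcal C$,

$$\|(\nabla\vartheta(g)-L)\dot g\|\lesssim\kappa\tau\,\|\dot gU^\top\|_F. \tag{A.8}$$

Define

$$\mathcal T(g)=g+L^+\big(\vartheta(g)-\vartheta(0)-Lg\big).$$

Since $L$ is surjective, we have the exact identity

$$\vartheta(g)=\vartheta(0)+L\,\mathcal T(g). \tag{A.9}$$

By (A.8) and (A.1), $\|\nabla\mathcal T-\operatorname{Id}\|\lesssim\kappa^{3/2}\tau$ on $\mathcal C$. Integrating (A.8) from $0$ to $g$ gives $\|\mathcal T(g)-g\|_F\lesssim\kappa^2\tau\sqrt p$.

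Put $\eta=\kappa^3\tau\le\kappa^{-7}$. On $\mathcal C$, the map $\mathcal T-\operatorname{id}$ is $\eta$-Lipschitz, has norm at most $\eta\sqrt p$, and takes values in the $p$-dimensional row space of $L$. It follows that $\mathcal T$ is injective on $\mathcal C$, and that

$$|\det\nabla\mathcal T|\ge(1-\eta)^p,\qquad\|\mathcal T(g)\|_F^2\le\|g\|_F^2+5\eta p.$$

The change of variables formula now gives, for every measurable set $\mathcal S$,

$$\mathbb P\big[g\in\mathcal C,\ \mathcal T(g)\in\mathcal S\big]\le e^{5\eta p}\;\mathbb P[g\in\mathcal S]. \tag{A.10}$$

*Step 3: the linear problem.* Let $\mathcal S$ be the set of $g'$ with the following property. When given the rescaled weights $\vartheta(0)+Lg'$, the attack returns a candidate whose tail is within squared distance $(1-\varepsilon/2)e_i^L$ of row $i$ of $g'\Lambda^{1/2}$, for some $i$.

For standard Gaussian $g'$, the component $P_Lg'$ is independent of $Lg'$. Moreover, $Lg'$ determines both the list and $g'-P_Lg'$. Apply the Gaussian lower tail conditionally on $Lg'$. By (A.1), a given candidate succeeds for a given $i$ with probability at most

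$$\exp\Big(-\frac{\varepsilon^2(e_i^L)^2}{16\|\Lambda\|_F^2}\Big)\le e^{-p/\kappa^3}.$$

A union bound and (A.10) yield

$$\mathbb P\big[g\in\mathcal C,\ \mathcal T(g)\in\mathcal S\big]\le n\exp\big(\sqrt p+5p/\kappa^7-p/\kappa^3\big)\to0.$$

Finally, suppose that $g\in\mathcal C$ and some candidate has $\|\hat x-x_i\|^2<(1-\varepsilon)E_{ii}$. Replacing $g$ by $\mathcal T(g)$ moves the tail of $x_i$ by at most $\|\Lambda\|^{1/2}\eta\sqrt p\lesssim\tau/\kappa^6$, which is $o(\sqrt{E_{ii}})$. By (A.9) and Step 1, $\mathcal T(g)\in\mathcal S$. This event has probability tending to zero, which proves (ii). ∎

### A.4 Proof of Theorem 3.1(i)

*Step 1: initialization.* Put $x_{i0}=1$ and

$$T_k=B\,\operatorname{diag}\big(\alpha_i\,\psi(\|(1,x_i)\|)\,x_{ik}\big)\,B^\top.$$

Given $X$, the entries of $\phi(v_j^\top x_i+b_j)\operatorname{He}_3(w_j)$ are independent across $j$ and have bounded moments of every order. All the required averages over $J_0$ are therefore within $\tilde O(m^{-1/2})$ of their means (A.3). Summing against $\alpha$, which has norm $\lesssim1$, and including the rounding error gives $\hat T_k=T_k+\tilde O(m^{-1/2})$. This does not require $\alpha$ to be independent of the neurons.

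We have $\|T_0^{-1}\|\lesssim1$ and $T_kT_0^{-1}=B\operatorname{diag}(x_{ik})B^{-1}$. For $k=r+1$, the eigenvalues are independent Gaussians of variance $p^{o(1)}$, so their gaps are $\gtrsim1$. On a circle of radius one third of the smallest gap around each eigenvalue, the resolvent has norm $\lesssim1$.

Each such circle therefore contains exactly one eigenvalue of $\hat T_{r+1}\hat T_0^{-1}$, which is real by conjugation symmetry. Integrating the resolvents gives $\hat\Pi_i=Be_ie_i^\top B^{-1}+\tilde O(m^{-1/2})$ after reordering. Thus $\hat x_{ik}=x_{ik}+\tilde O(m^{-1/2})$ for $k\le\sqrt p$. Adding the coordinates that were set to zero,

$$\|\hat X-X^\circ\|_F\lesssim p^{-1/5}+p^{-(a-1)/4}. \tag{A.11}$$

*Step 2: unused neurons.* At each stage, every neuron $j$ not yet used satisfies

$$|v_j^\top(\hat x_i-x_i^\circ)|\lesssim\|\hat x_i-x_i^\circ\|. \tag{A.12}$$

This needs an argument, because $\hat X$ depends on the unused neurons through $\alpha$. Condition on $X$ and on the neurons already used. By (2.1), their rounded weights are determined by the position of $\alpha$ relative to polynomially many hyperplanes, as long as $\|\alpha\|\le p$. An arrangement of polynomially many hyperplanes in $\mathbb R^n$ has $p^{O(n)}$ faces. So $\hat X$ lies in a set of $p^{O(n)}$ matrices that is independent of the unused neurons. A Gaussian union bound over this set, over pairs of rows of $\hat X$ and $X^\circ$, and over $j$ costs a factor $O(\sqrt{n\log p})$. This proves (A.12).

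*Step 3: reconstruction in the subspace.* Suppose that $\epsilon_t=\|\hat X-X^\circ\|_F\le p^{-c}$ before iteration $t$. By (A.12), the design matrix of that iteration is within $\tilde O(\epsilon_t\sqrt m)$ of the design at $X^\circ$. By Lemma A.1(b), its smallest singular value is $\gtrsim\sqrt m$.

The coefficients $\hat\alpha=\alpha$ and $\Delta_i=\alpha_i(x_i^\circ-\hat x_i)$ leave a residual with entries $\tilde O(\epsilon_t^2+\sqrt\kappa\tau)$, by Taylor's theorem, (A.12) and (A.1). The least-squares solution is therefore within $\tilde O(\epsilon_t^2+\sqrt\kappa\tau)$ of these coefficients. Since $|\alpha_i|\approx1$, we get $\epsilon_{t+1}\lesssim\epsilon_t^2+\sqrt\kappa\tau$. Starting from (A.11) and using $2^{t_0}\ge3a$, the iterations end with

$$\|\hat X-X^\circ\|_F+\|\hat\alpha-\alpha\|\lesssim\sqrt\kappa\,\tau. \tag{A.13}$$

*Step 4: the correction is nearly a fixed projection.* Write the unknowns in the last step of the algorithm as $(\beta,\Delta)=Sq$, where the diagonal map $S$ multiplies each coordinate by the corresponding $\tilde\lambda_k^{1/2}$. Then $\|S\|\lesssim\kappa\tau/\sqrt p$. The algorithm computes the minimum-norm solution $\hat q$ of a linear system with matrix $\hat W$.

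Let $W$ be the same matrix with $(\hat\alpha,\hat X)$ replaced by $(\alpha^\circ,X^\circ)$. It is independent of $g$, and its tail block consists of the rows of $Z$ indexed by $J$. Lemma A.2, together with (A.1), (A.4), (A.12) and (A.13), gives

$$\sigma_{\min}(W)\gtrsim\tau,\qquad\|\hat W-W\|\lesssim\kappa^{3/2}\tau^2.$$

Let $Q$ and $\hat Q$ project onto the kernels of $W$ and $\hat W$. Both matrices have full row rank, so

$$\|\hat Q-Q\|=\|W^+(W-\hat W)\hat Q\|\lesssim\kappa^{3/2}\tau.$$

Define $q_0$ by $Sq_0=(\alpha-\hat\alpha,\,X-\hat X)$. Its tail block is $g$. By (A.13), its other coordinates have total squared norm $\lesssim p/\kappa\lesssim h$. By Taylor's theorem, $q_0$ solves the system up to a residual with entries $\tilde O(\kappa\tau^2)$. Hence

$$q_0-\hat q=\hat Qq_0+\tilde O(\kappa\tau\sqrt p).$$

The row spaces of $W$ and $\hat W$ both lie in the subspace of vectors whose tail block has its rows in $\operatorname{span}(u_1,\dots,u_p)$. This subspace is independent of $g$ and has dimension $\lesssim p$, so the projection of $q_0$ onto it has norm $\lesssim\sqrt p$. Since $\hat Q-Q$ vanishes on its orthogonal complement,

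$$S(q_0-\hat q)=SQq_0+\tilde O(\kappa^{5/2}\tau^2). \tag{A.14}$$

*Step 5: the unknown head costs little.* We claim that

$$\|Sq\|\lesssim m^{-a/2}\|q\|\qquad\text{for all }q\in\ker W. \tag{A.15}$$

Write $Sq=(\beta,\Delta)$, and split $\Delta=\Delta'+\Delta''$ into its first $m$ coordinates and the rest. Then $\|\Delta''\|_F\lesssim m^{-a/2}\|q\|$. By Chevet's inequality, the columns of $U$ with $k>m$ form a matrix of norm $\lesssim\sqrt p\,m^{-a/2}$. So the contribution of $\Delta''$ to $Wq$ has norm $\lesssim\sqrt p\,m^{-a/2}\|q\|$. Since $Wq=0$, the contribution of $(\beta,\Delta')$ has the same norm. Lemma A.1(b) with $l=m$, together with $|\alpha_i^\circ|\approx1$, proves (A.15).

Let $P$ be the projection of Lemma A.3 for $I=J$, extended by zero outside the tail block. Its range lies in $\ker W$ with codimension $n(h+1)$. Thus $Q'=Q-P$ is a projection of rank $n(h+1)$, independent of $g$, with range in $\ker W$. It follows that $\|Q'q_0\|^2\lesssim h$, and (A.15) gives

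$$\|SQ'q_0\|^2\lesssim hm^{-a}\lesssim p^{-\omega/2}\tau^2.$$

Combining this with (A.14), the difference between $X$ and the output is

$$(Pg)\Lambda^{1/2}+\tilde O(p^{-c}\tau),$$

where the first term is supported on the tail. Given $P$, the squared norm of row $i$ of this term has mean $\mathcal R(P)_{ii}$ and variance at most $2\|\Lambda\|_F^2\lesssim\kappa^2\tau^4/p$. By Lemma A.3, $\mathcal R(P)_{ii}=(1+o(1))E_{ii}$ and $E_{ii}\approx\tau^2$. Chebyshev's inequality and a union bound over $i$ show that, w.h.p., the squared error of every output row is $(1+o(1))E_{ii}$. This proves (i). ∎
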